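# Joint Prediction with Time-Series Data via Updatable Density Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint prediction region for the next $H$ values of a time series is updated by discarding the paths that disagree with new observations. We call it *updatable* if, until the series leaves it, every update has conditional coverage at least $1-\alpha$. For any series with conditional densities, we find an updatable region of least volume. It is generated by a multiplicative recursion for a density cutoff.

We then determine what updating costs. Suppose that $\alpha<1/2$ and that the errors form a Markov chain whose non-uniform transition density lies between two fixed envelopes, with a mild tail condition. The least volume is then within constant factors of $e^{\rho H}$, where $\rho$ strictly exceeds the entropy rate. Every updatable region is therefore exponentially larger than the joint highest density region. A single rule attains this order at all horizons and remains valid for $H=\infty$. For i.i.d. errors whose density has no flat parts, two random-walk equations determine $\rho$, and the rule has the form of the Sequential Conformalized Density Regions of Sampson and Chan.

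The density can be replaced by an upper confidence band. Validity is then exact whenever the band holds, and in the Markov setting a band of small width $\varepsilon$ costs a factor of at most $e^{K\varepsilon H}$ in volume.

## 1 Introduction

A real-valued time series has been observed up to the present, which we label time $0$, and a decision depends on the whole path $Y_1,\dots,Y_H$. Fix $\alpha\in(0,1)$ and put $\gamma=1-\alpha$. All probabilities are conditional on the data up to time $0$. A joint prediction region is a Borel set $C\subset\mathbb R^H$ with

$$\mathbb P\{(Y_1,\dots,Y_H)\in C\}\ge\gamma. \tag{1}$$

Once a prefix $w=(y_1,\dots,y_t)$ has been seen, what remains of the forecast is the section $C_w=\{z:(w,z)\in C\}$. We call $C$ **updatable** if (1) holds and

$$\mathbb P\{(Y_{t+1},\dots,Y_H)\in C_w\mid (Y_1,\dots,Y_t)=w\}\ge\gamma\quad\text{whenever } C_w\neq\emptyset. \tag{2}$$

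Such a region can be shown one step at a time through the sets $\{y:C_{wy}\ne\emptyset\}$, where $wy$ is $w$ followed by $y$. Condition (2) says that, as long as none of these sets has missed, the conditional probability that none will miss is at least $\gamma$. Our goal is the updatable region of least Lebesgue measure $|C|$.

### 1.1 Motivation and Preview for UDR

Sampson and Chan (2026) proposed Sequential Conformalized Density Regions (SCDR) for one-step prediction. SCDR multiplies the cutoff of a highest density set by an adjustment computed from past scores, with the aims of conditional coverage and least volume. They leave joint $H$-step regions open, and identify displaying and updating such regions as the difficulty. Condition (2) is our formalization of a valid update.

Neither obvious construction solves the problem. The joint highest density region is the smallest set satisfying (1), but it can violate (2). With standard Normal errors, $H=2$ and $\alpha=0.1$, it is a disc of squared radius $2\log 10$. A first error equal to $2$ is compatible with this disc, yet leaves a section with coverage about 56%. Bonferroni's construction is updatable, but with Normal errors its volume grows faster than exponentially in $H$.

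We introduce Updatable Density Regions (UDR) and prove the following.

- UDR has exactly the least volume, for every series with conditional densities (Theorem 1).
- Under Assumptions 1–3 and for $\alpha<1/2$, that volume is of order $e^{\rho H}$, with $\rho$ strictly above the entropy rate (Theorem 2). A horizon-free rule attains this order (Theorem 3).
- If, in addition, the errors are i.i.d. and their density has no flat parts, the rule is explicit. Its sets are density level sets with a multiplicative adjustment driven by past scores, as in SCDR (Theorem 4).
- In the setting of Theorem 2, the effect of estimation error on the exponent is at most linear, uniformly in $H$ (Theorem 5).

The exponential cost comes from requiring (2) on all histories, or on almost all. If it may fail on paths of total probability $\delta$, Ville's inequality shows that any region of coverage $1-\alpha\delta$ will do. That relaxation thus reduces to (1) at another level.

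### 1.2 Related Work

Highest density and minimum volume forecast regions were developed by Hyndman (1995) and Polonik and Yao (2000). SCDR combines them with the score autoregression of Xu and Xie (2023).

Joint regions have been obtained by the bootstrap (Wolf and Wunderli, 2015) and by conformal methods (Stankevičiūtė et al., 2021; Sun and Yu, 2024). Zhou et al. (2024) issue bands sequentially, with simultaneous marginal coverage. He and Yang (2026) control joint coverage conditionally on the features at the forecast origin. None of these guarantees conditions on observations that arrive after the origin. The usual error guarantee of anytime-valid inference is also evaluated at the start (Ramdas et al., 2023).

The closest volume results are those of Behboodi et al. (2025). For i.i.d. classification under (1), they show that the optimal exponent is the conditional entropy at every fixed $\alpha$, and they find the second-order term, in the manner of Strassen (1962). We show that (2) changes the exponent itself. To our knowledge, neither the optimal region nor the exponent under (2) was known.

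Several of our devices are borrowed. The time inconsistency of probability constraints is familiar in risk measurement (Cheridito and Stadje, 2009). A multiplier that is raised whenever a forward-looking constraint binds appears in recursive contracts (Thomas and Worrall, 1988; Marcet and Marimon, 2019). The resulting reflected sum resembles the CUSUM of Page (1954). Using a continuous observation in place of randomization goes back to Dvoretzky et al. (1951).

## 2 Methodology

Let $f(y\mid w)$ be a fixed Borel version of the conditional density of the next value after the prefix $w$. The method takes as input a Borel function $k(y\mid w)\ge0$ with $1\le\int k(y\mid w)\,dy<\infty$. The oracle choice is $k=f$. In practice, $k$ is an upper confidence band for $f$ computed at time $0$.

A backward pass starts from $F(w,\lambda)=\min(\lambda,1)$ for $w$ of length $H$ and $\lambda\ge0$. For shorter prefixes it sets

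$$
\begin{aligned}
G(w,\lambda)&=\int F\big(wy,\lambda k(y\mid w)\big)\,dy,\\
J(w,\lambda)&=\sup_{\kappa\ge\lambda}\{G(w,\kappa)-\alpha(\kappa-\lambda)\},\\
F(w,\lambda)&=\min\{\lambda,J(w,\lambda)\}.
\end{aligned}\tag{3}
$$

Here $\lambda$ is the price of a miss in units of volume. The first line combines the possible continuations. The second imposes a miss probability of at most $\alpha$. The third allows the prefix to be excluded.

We extract three numbers at each prefix:

- $L(w)=J(w,0)=\max_\lambda\{G(w,\lambda)-\alpha\lambda\}$;
- $b(w)$, the smallest $\lambda$ attaining this maximum;
- $a(w)$, the unique solution of $J(w,a)=a$.

> **Algorithm 1 (UDR).**
>
> **Input:** $\alpha$, $H$ and $k$.
>
> **Procedure:**
> 1. Compute (3). Declare the empty prefix *live*, with state $(\lambda,q)=(b(\emptyset),\alpha)$.
> 2. At a live prefix $w$ of length less than $H$, with state $(\lambda,q)$, put $\kappa(y)=\lambda k(y\mid w)$.
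> 3. Let $q(y)$ be the left derivative of $F(wy,\cdot)$ at $\kappa(y)$ if $y<y^*$, and the right derivative otherwise. Both are taken to be $1$ at $\kappa=0$. Here $y^*\in[-\infty,\infty]$ is the smallest value for which $\int q(y)k(y\mid w)\,dy=q$.
> 4. **Output** the one-step set $\{y:q(y)<1\}$.
> 5. For $y$ in this set, $wy$ is live, with state $\big(\max\{\kappa(y),b(wy)\},\,q(y)\big)$. No new $\lambda$ is needed at length $H$.

The joint region $\hat C$ is the set of live paths of length $H$.

### 2.1 The Cutoff

The quantities $q$ and $y^*$ only settle ties. Apart from ties, the one-step set and the update are

$$\{y:\ k(y\mid w)>a(wy)/\lambda\},\qquad \lambda\leftarrow\max\{\lambda k(y\mid w),\,b(wy)\}.$$

Without the maximum, $\lambda$ would be proportional to the joint density of the prefix when $k=f$. The floor $b$ forgives an unlikely prefix just enough to restore coverage $\gamma$. The factor $a(wy)$ penalizes values whose continuations are expensive to cover. As with SCDR, the sets may be disconnected.

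## 3 Theoretical Results

Proofs are in Appendix A.

### 3.1 Coverage Results

The first result needs no stationarity, mixing or smoothness.

**Theorem 1.** *If $k\ge f$, then $\hat C$ is updatable and $|\hat C|=L(\emptyset)$. If $k=f$, no updatable region has smaller volume.*

### 3.2 Volume Results

**Assumption 1.** $Y_t=\mu_t+e_t$, where $\mu_t$ is any Borel function of the past. Given the past, $e_t$ has density $f(\cdot\mid X_{t-1})$, where $X_t=(e_t,\dots,e_{t-p+1})$.

**Assumption 2.** There are Borel functions $\underline g,\bar g\ge0$, positive on the same set $\mathcal E$, and constants $M\ge1$ and $\theta_0\in(0,1)$, such that

$$\underline g(y)\le f(y\mid x)\le\bar g(y)\le M\quad\text{for all }x,y,\qquad \int\bar g^{\,1-\theta_0}<\infty .$$

**Assumption 3.** $f$ is not almost everywhere constant on $\mathcal E^{p+1}$.

Assumption 3 excludes only i.i.d. uniform errors. Assumptions 1 and 2 cover:

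- any additive-noise model, stationary or not, with i.i.d. errors having a bounded density and a finite moment of some positive order;
- nonlinear autoregressions on a compact interval with a continuous positive transition density;
- Normal-mixture transition densities with arbitrary weights, bounded means, and variances bounded away from $0$ and $\infty$.

Put $\xi_t=-\log f(e_t\mid X_{t-1})$ and $S_t=\xi_1+\dots+\xi_t$. The entropy rate $h$ is the stationary mean of $\xi_t$. Let $L_H(x)$ be the least volume of an updatable region when $X_0=x$.

**Theorem 2.** *Let $\alpha<1/2$ and let Assumptions 1–3 hold. There are finite constants $\rho>h$ and $K$ such that*

$$K^{-1}e^{\rho H}\le L_H(x)\le Ke^{\rho H}\qquad\text{for all }H\text{ and }x.$$

*Moreover, $\rho=\sup_n n^{-1}\log\inf_xL_n(x)$. The joint highest density region has log-volume $hH+O(\sqrt H)$.*

No subexponential enlargement of the highest density region is therefore updatable. Knowing the horizon, however, is worth only a constant factor.

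**Theorem 3.** *Under the conditions of Theorem 2, there are Borel functions $a_*$ and $b_*$, bounded away from $0$ and $\infty$, with the following property. Start from $u_0=\log b_*(X_0)$. At time $t$, issue the set of values of $Y_t$ for which*

$$u_{t-1}+\rho-\xi_t>\log a_*(X_t),$$

*with ties settled as in Algorithm 1. Then put*

$$u_t=\max\{u_{t-1}+\rho-\xi_t,\ \log b_*(X_t)\}.$$

*After every history without a miss, the conditional probability of never missing is at least $\gamma$. For every $H$, the paths with no miss in the first $H$ steps have volume at most $K'L_H(X_0)$, where $K'$ does not depend on $H$ or $X_0$.*

**Theorem 4.** *Under the conditions of Theorem 2, suppose that the errors are i.i.d. with density $g$ and that the law of $g(e_1)$ has no atoms. For $r>h$ and $\beta\in\mathbb R$, let $\tau=\inf\{n\ge1:S_n-rn\le\beta\}$. The equations*

$$\mathbb E\,\tau=\frac1{1-\alpha},\qquad \mathbb E\,e^{S_\tau-r\tau}=1 \tag{4}$$

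*have a solution $(r,\beta)$, and every solution has $r=\rho$. For any solution, Theorem 3 holds with $a_*=1$, $b_*=e^\beta$ and ties included. The $H$-step volume is then at most $e^{\rho H}$.*

To compare this rule with SCDR, let $c_g$ be the one-step highest density cutoff, and let $V_t=g(e_t)/c_g$ be the SCDR score. The sets of Theorem 4 are

$$\{y:g(y-\mu_t)\ge c_g\hat q_t\},\qquad \hat q_1=\frac{e^{-\rho-\beta}}{c_g},\qquad \hat q_{t+1}=\frac{e^{-\rho}}{c_g}\min\Big\{\frac{\hat q_t}{V_t},\,e^{-\beta}\Big\}.$$

In this model, a multiplicative adjustment that uses only past scores is thus optimal among all updatable regions, up to a constant factor, at every horizon.

### 3.3 Results for Estimated Densities

**Theorem 5.** *Under the conditions of Theorem 2, there are constants $\varepsilon_0>0$ and $K$, independent of $H$ and $X_0$, with the following property. Suppose that $f\le k\le M$ and that*

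$$\int\big\{k(y\mid w)^{1-\theta_0}-f(y\mid w)^{1-\theta_0}\big\}\,dy\le\varepsilon\le\varepsilon_0\quad\text{for every }w.$$

*Then $\hat C$ is updatable and $|\hat C|\le e^{K\varepsilon H}L_H(X_0)$.*

The band need not be Markov. In the compact example, an estimate with $\sup|\hat f-f|\le\delta$ gives the band $k=\hat f+\delta$ on the interval, with $\varepsilon=O(\delta)$ after enlarging $M$.

Suppose that a training sample of size $T$ yields a band satisfying these conditions with probability tending to one, and with $\varepsilon_T\to0$. On that event, validity holds at all horizons and all updates simultaneously. The excess log-volume per step tends to zero uniformly in $H$. The volume ratio tends to one whenever $H\varepsilon_T\to0$.

## 4 A Normal Example

For standard Normal errors and $\alpha<1/2$, we have $h=\frac12\log(2\pi e)$. The three constructions compare as follows.

| Region | Updatable | Log-volume |
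|---|---|---|
| Joint highest density | No, for $H\ge2$ | $hH+O(\sqrt H)$ |
| UDR | Yes | $\rho H+O(1)$ |
| Bonferroni | Yes | $(\frac12+o(1))H\log\log H$ |

Every two-step region has area at least $2\pi\log(1/\alpha)$. Theorem 2 therefore gives $e^{\rho-h}\ge\{\log(1/\alpha)/e\}^{1/2}$. At $\alpha=0.01$ the asymptotic cost of updating is at least 30% per step, and it is unbounded as $\alpha\to0$.

The example also shows that the order $\varepsilon H$ in Theorem 5 cannot be improved for a method given only the band. The maximum of the centered Normal densities with standard deviations $1$ and $1+\delta$ is a band with $\varepsilon=O(\delta)$. By scaling, a region that is updatable under both has volume at least $(1+\delta)^HL_H$.

## 5 Conclusion

Joint regions can be kept conditionally valid under updating, and UDR does so with the least possible volume. Under Assumptions 1–3 and for $\alpha<1/2$, the cost is a strictly larger growth exponent, which one horizon-free rule attains.

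The guarantees require the density or a valid band for it. Some such input is unavoidable, because informative distribution-free conditional coverage is impossible even for one step (Lei and Wasserman, 2014). Our criterion is joint volume, and it does not keep the individual sets short: in Theorem 3, $u_t$ drifts upward along typical paths. We have not treated exogenous features or the cost of computing (3), and we do not prove an analogue of the double robustness that Sampson and Chan state for one step.

## Appendix A: Proofs for Section 3

A prime denotes the right derivative in $\lambda$, and $\partial$ denotes the superdifferential. For $c>0$, write $F^{[c]}(\lambda)=cF(\lambda/c)$. Each line of (3) preserves pointwise inequalities and commutes with this scaling. All objects below are Borel, since they are defined by integrals and by limits along rationals.

### A.1 Coverage Results

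Call a function on $[0,\infty)$ *admissible* if it is concave, nondecreasing, equal to $\lambda$ near $0$, and $o(\lambda)$ at infinity.

**Lemma 1.** *Suppose that every $F(wy,\cdot)$ is admissible. The following hold at $w$.*

1. *$G$ is finite, concave and nondecreasing. Its one-sided derivatives are obtained by differentiating under the integral.*
2. *$L,a,b\in(0,\infty)$. We have $J=L+\alpha\lambda$ on $[0,b]$ and $J=G$ on $[b,\infty)$.*
3. *$F$ is admissible. It equals $\lambda$ on $[0,a]$ and $J$ on $[a,\infty)$, and $a\le L/\gamma$.*
4. *If $k=f$, then $a\le b$ and $L=\gamma a$.*

*Proof.* Admissible functions are 1-Lipschitz. Dominated convergence gives part 1, together with $G'(0)=\int k\ge1$ and $G(\lambda)=o(\lambda)$. Hence $G-\alpha\lambda$ attains a positive maximum at a positive point, and concavity gives the form of $J$.

It follows that $J$ is concave, with slopes in $[0,\alpha]$ and $J(0)>0$. It crosses the identity exactly once, and $a=J(a)\le L+\alpha a$. If $k=f$, then $J(b)=G(b)\le b$, so the crossing lies on the linear piece. ∎

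Write $\kappa(w)$ and $q(w)$ for the values that Algorithm 1 assigns on reaching $w$. Put $z(w)=F(w,\kappa(w))-\kappa(w)q(w)$ and $z(\emptyset)=L(\emptyset)$. If $q(w)=1$, then $\kappa(w)\le a(w)$, so $z(w)=0$. Set $q=1$ and $z=0$ on all extensions of such a prefix.

**Lemma 2.** *At each live nonterminal prefix, $y^*$ exists, $q(w)\le\alpha$ and $z(w)\ge L(w)$. Furthermore,*

$$\int q(wy)k(y\mid w)\,dy=q(w),\qquad \int z(wy)\,dy=z(w).$$

*Proof.* We first show that the state $(\lambda,q)$ of a live prefix satisfies

$$q\le\alpha,\qquad q\in\partial G(\lambda),\qquad z=G(\lambda)-\lambda q. \tag{5}$$

This is clear at the empty prefix. At any other live prefix, $q<1$ forces $\kappa\ge a$, $F(\kappa)=J(\kappa)$ and $q\in\partial J(\kappa)\subset[0,\alpha]$. If $\kappa\ge b$, then $\lambda=\kappa$, $J(\kappa)=G(\kappa)$ and $\partial J(\kappa)\subset\partial G(\kappa)$. If $\kappa<b$, then $\lambda=b$, $q=\alpha$ and $z=L=G(b)-\alpha b$. This proves (5). It also gives $z=\max_\kappa\{G(\kappa)-\kappa q\}\ge L$.

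As $y^*$ runs over $[-\infty,\infty]$, the integral in step 3 moves continuously from the right derivative of $G$ at $\lambda$ to the left derivative. By (5), it takes the value $q$. Finally,

$$\int z(wy)\,dy=G(\lambda)-\lambda\int q(wy)k(y\mid w)\,dy=z(w).\qquad∎$$

The form of $J$ and Lemma 2 remain true if $b$ is any maximizer of $G-\alpha\lambda$.

**Proof of Theorem 1.** For a given region, let $m(w)$ be the conditional probability of missing its section at $w$.

For $\hat C$ we have $m=q$ at length $H$. Since $f\le k$, Lemma 2 and backward induction give $m\le q$ at every prefix. Only live prefixes have nonempty sections, so $\hat C$ is updatable. At length $H$, $z$ is the indicator of $\hat C$. Hence $|\hat C|=z(\emptyset)=L(\emptyset)$.

Now let $k=f$, and let $C$ be any updatable region. We claim that

$$|C_w|+\lambda m(w)\ge F(w,\lambda)\qquad\text{for all }w,\lambda,$$

where $|C_w|=\mathbf 1\{w\in C\}$ at length $H$. The claim is immediate at that length. Suppose it holds at every $wy$. Apply it with price $\kappa f(y\mid w)$ and integrate over $y$ to get $|C_w|+\kappa m(w)\ge G(w,\kappa)$ for all $\kappa$.

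If $m(w)=1$, the claim follows from $F\le\lambda$. Otherwise $m(w)\le\alpha$, and for every $\kappa\ge\lambda$,

$$|C_w|+\lambda m(w)\ge G(w,\kappa)-\alpha(\kappa-\lambda).$$

The left side is therefore at least $J(w,\lambda)$, which proves the claim. At the empty prefix, $\lambda=0$ gives $|C|\ge J(\emptyset,0)=L(\emptyset)$. ∎

The same induction, run on almost every prefix, gives this lower bound when (2) is required only almost surely.

### A.2 Volume Results

The change of variables $y_t\mapsto y_t-\mu_t$ preserves prefixes, sections and Lebesgue measure. We may therefore assume $\mu_t=0$.

For $k=f$, the functions in (3) depend only on the state $x$ and the number $n$ of remaining steps. Denote them by $F_n,G_n,J_n$, and let $x\cdot y$ be the state that follows $x$ when $y$ is observed. By Theorem 1, $J_n(x,0)=L_n(x)$. Put

$$L_0=1,\qquad \ell_n=\inf_xL_n(x),\qquad \bar\ell_n=\sup_xL_n(x).$$

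**Lemma 3.**

1. *$L_{n+t}(x)\ge L_n(x)\ell_t$ and $\ell_t\ge\gamma M^{-t}$.*
2. *$\ell_t\ge c\,e^{(h+\delta)t}$ for some $c,\delta>0$. The joint highest density region has log-volume $hH+O(\sqrt H)$.*
3. *For all sufficiently small $\theta\in(0,\theta_0/2]$, the numbers $E_t=\sup_x\mathbb E_xe^{\theta S_t}$ satisfy $\sum_{t\ge1}E_t(\ell_t^{-\theta}+\ell_{t-1}^{-\theta})<\infty$.*

*Proof.* Let $C$ be updatable with horizon $n+t$. Its prefixes of length $n$ with nonempty section form the Borel set $\{w:m(w)\le\alpha\}$. This set is updatable with horizon $n$, because a path in $C$ has its prefix there. Each of those sections is updatable with horizon $t$. Fubini's theorem gives the first inequality. The second holds because the joint density is at most $M^t$.

Let $\underline\pi$ and $\bar\pi$ be the finite measures on $\mathbb R^p$ with densities $\underline g^{\otimes p}$ and $\bar g^{\otimes p}$. Then

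$$\underline\pi\le\mathbb P_x(X_t\in\cdot)\le\bar\pi\qquad(t\ge p). \tag{6}$$

This implies Doeblin's condition. The chain therefore converges in total variation to a unique stationary law, geometrically and uniformly in $x$ (Meyn and Tweedie, 2009, Chapter 16).

Assumption 2 bounds $\mathbb E_xe^{\theta_0|\xi_1|}$ uniformly in $x$. Hence $\varphi(x)=\sum_{t\ge1}(\mathbb E_x\xi_t-h)$ is bounded. The variables

$$\Delta_t=\xi_t-h+\varphi(X_t)-\varphi(X_{t-1})$$

are martingale differences, and the conditional expectations of $e^{\theta_0|\Delta_t|}$ are uniformly bounded. A second-order Taylor expansion gives, for a constant $K_0$,

$$E_t\le K_0\exp\{(\theta h+K_0\theta^2)t\}\qquad(0<\theta\le\theta_0/2). \tag{7}$$

Let $\sigma^2$ be the stationary variance of $\Delta_1$. If $\sigma=0$, then $|S_n-nh|\le2\sup|\varphi|$ almost surely under stationarity. Since $\mathbb Ee^{S_n}=|\mathcal E|^n$, this forces $e^h=|\mathcal E|=\mathbb Ee^{\xi_1}$. Equality in Jensen's inequality then makes $\xi_1$ constant, contrary to Assumption 3. Thus $\sigma>0$.

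By the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961), $(S_n-nh)/(\sigma\sqrt n)$ is asymptotically standard Normal. The convergence is uniform in the initial state. Indeed, the first $\lfloor n^{1/4}\rfloor$ terms are uniformly negligible, and the state after them is uniformly close to stationarity.

Since $\gamma>1/2$, we can choose $s>0$ with $\Phi(s)<\gamma$, where $\Phi$ is the standard Normal distribution function. Every $C\subset\mathbb R^n$ of probability at least $\gamma$ then satisfies

$$|C|\ge\mathbb E_x[e^{S_n};C]\ge\{\gamma-\Phi(s)-o(1)\}\,e^{nh+s\sigma\sqrt n},$$

uniformly in $x$. Hence $\ell_n>e^{nh}$ for some $n$, and part 1 gives the exponential bound in part 2.

For $s'$ with $\Phi(s')>\gamma$ and for large $n$, the set $\{S_n\le nh+s'\sigma\sqrt n\}$ has probability at least $\gamma$ and volume at most $e^{nh+s'\sigma\sqrt n}$. This completes part 2. Part 3 follows from part 2 and (7). ∎

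Fix any $\theta$ as in part 3, and put $\eta_t=E_t\ell_t^{-\theta}$ and $A=\sum_{t\ge1}\eta_t$. Constants below may depend on $\theta$, but not on $n$ or $x$.

**Lemma 4.** *The ratio $\bar\ell_n/\ell_n$ is bounded. There is a constant $B$ such that*

$$F_n'(x,\lambda)\le B(\ell_n/\lambda)^\theta\quad(n\ge0),\qquad G_n'(x,\lambda)\le B(\ell_n/\lambda)^\theta\quad(n\ge1). \tag{8}$$

*In particular, $F_n(x,\lambda)\le2B\ell_n^\theta\lambda^{1-\theta}$.*

*Proof. Step 1: a tail inequality.* For $n\ge1$, Lemma 1 gives

$$G_n'(x,\lambda)=\mathbb E_xF_{n-1}'(X_1,\lambda e^{-\xi_1}),\qquad F_n'\le G_n'/\alpha,\qquad F_n'\le\mathbf 1\{\gamma\lambda<L_n\}+G_n'.$$

The last inequality also holds for $n=0$, with $G_0'=0$. Iterate the identity, using the first inequality $s-1$ times and the second thereafter. For $1\le s\le n$, this gives

$$G_n'(x,\lambda)\le\alpha^{1-s}\sum_{t=s}^n\mathbb P_x\{e^{S_t}L_{n-t}(X_t)>\gamma\lambda\}. \tag{9}$$

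Since $L\le b$, we also have

$$G_n'(x,\lambda)\le\alpha\quad\Longrightarrow\quad L_n(x)\le\lambda. \tag{10}$$

Take $s=1$ in (9). Markov's inequality, the bound $\bar\ell_{n-t}\le\bar\ell_{n-1}/\ell_{t-1}$ and Lemma 3 give the first inequality below. The second follows from (10), after enlarging $K_1$:

$$G_n'(x,\lambda)\le K_1(\bar\ell_{n-1}/\lambda)^\theta,\qquad \bar\ell_n\le K_1\bar\ell_{n-1}. \tag{11}$$

In particular, every $\bar\ell_n$ is finite.

*Step 2: most states are comparable to the best one.* We show that for each $\zeta>0$ there are $N$ and $K_2$ with

$$\bar\pi\{x:L_n(x)>K_2\ell_{n+N}\}\le\zeta\qquad\text{for all }n. \tag{12}$$

As $\bar\pi\ll\underline\pi$, there is $\zeta'\in(0,1)$ such that $\bar\pi(Q)>\zeta$ implies $\underline\pi(Q)\ge\zeta'$. Choose $j$ with $(1-\zeta')^j\le\gamma/2$, and put $N=jp$.

Suppose that $Q=\{L_n>v\}$ has $\bar\pi(Q)>\zeta$. Take any updatable region with horizon $n+N$, from any state. By (6), with probability at least $\gamma/2$ the path lies in the region and visits $Q$ at one of the times $p,2p,\dots,jp$.

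For one such time $t$, the prefixes of length $t$ that end in $Q$ and have nonempty section have probability at least $\gamma/(2j)$. Their volume is therefore at least $\gamma/(2jM^N)$. By Lemma 3, each of their sections has volume at least $v\ell_{N-t}\ge v\gamma M^{-N}$. Thus $\ell_{n+N}\ge v\gamma^2/(2jM^{2N})$, which proves (12) with $K_2=4jM^{2N}/\gamma^2$.

*Step 3: all states are comparable.* Choose $t_0\ge p$ with $\gamma^{-\theta}\sum_{t>t_0}\eta_t\le\alpha^p/3$. Apply (12) with $\zeta=\alpha^p/(3t_0)$. Choose $K_3$ so large that $\{K_2/(\gamma K_3)\}^\theta A\le\alpha^p/3$ and that

$$\bar\ell_n\le K_3\ell_{n+N} \tag{13}$$

holds for $n<p$. We prove (13) for $n\ge p$ by induction. Use (9) with $s=p$ and $\lambda=K_3\ell_{n+N}$.

- If $t>t_0$, the induction hypothesis gives $L_{n-t}(X_t)\le\lambda/\ell_t$. The $t$th term is at most $\gamma^{-\theta}\eta_t$.
- If $p\le t\le t_0$, then (6) and (12) give $L_{n-t}(X_t)\le K_2\lambda/(K_3\ell_t)$ outside an event of probability at most $\zeta$. The $t$th term is at most $\zeta+\{K_2/(\gamma K_3)\}^\theta\eta_t$.

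The sum is at most $\alpha^p$, so $G_n'(x,\lambda)\le\alpha$. Now (10) gives (13).

By (11) and (13), $\bar\ell_{n+N}\le K_1^NK_3\ell_{n+N}$. Hence $\bar\ell_n/\ell_n$ is bounded. Combining this with (11) and $\ell_{n-1}\le\ell_n/\ell_1$ gives (8) for $G_n'$. The last inequality at the start of Step 1 then gives it for $F_n'$. The bound on $F_n$ follows by integration, since $\theta\le1/2$. ∎

The next lemma shows that a perturbation of the form $D\lambda^{1-\theta}$ passes through the coverage constraint at the cost of a small change of scale. Put $R=\max\{1,(2B/\alpha)^{1/\theta}\}$.

**Lemma 5.** *Fix $n\ge1$, $x$, $c>0$, $0\le d\le\alpha/2$ and $0\le D\le d(c\ell_n)^\theta$. Suppose that*

$$\tilde G(\lambda)\le G_n^{[c]}(x,\lambda)+D\lambda^{1-\theta}\quad\text{for all }\lambda.$$

*Form $\tilde J$, $\tilde F$ and $\tilde L$ from $\tilde G$ as in (3), and put $c'=c(1+Rd)$. Then*

$$\tilde F(\lambda)\le F_n^{[c']}(x,\lambda)+D\lambda^{1-\theta},\qquad \tilde L\le c'L_n(x).$$

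*Proof.* Put $W=c\ell_n$. For $\kappa\ge RW$, both $G_n^{[c]}(x,\kappa)$ and $D\kappa^{1-\theta}$ have slope at most $\alpha/2$, by (8) and the bound on $D$. Their sum minus $\alpha\kappa$ is nonincreasing there.

After substituting the bound on $\tilde G$ into the definition of $\tilde J$, we may therefore restrict $\kappa$ to $[\lambda,\max(\lambda,RW)]$. On that interval, $D\kappa^{1-\theta}\le D\lambda^{1-\theta}+dRW$. Hence

$$\tilde J(\lambda)\le J_n^{[c]}(x,\lambda)+dRW+D\lambda^{1-\theta}.$$

Concavity gives $J_n^{[c']}-J_n^{[c]}\ge(c'-c)J_n(x,0)\ge dRW$. Thus $\tilde J\le J_n^{[c']}+D\lambda^{1-\theta}$. Take the minimum with $\lambda$ for the first conclusion, and put $\lambda=0$ for the second. ∎

Define $\Lambda\psi(x)=\int\psi(x\cdot y)f(y\mid x)^{1-\theta}\,dy$, so that $\Lambda^t1\le E_t$.

**Lemma 6.** *Run (3) with $k=f$ from admissible terminal functions $\tilde F_0(x,\lambda)\le D\lambda^{1-\theta}$. Then $\tilde L_n(x)\le K_4D^{1/\theta}L_n(x)$ for all $n\ge1$, where $K_4$ does not depend on $D$.*

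*Proof.* Put $c_0=(2AD/\alpha)^{1/\theta}$, $d_n=\alpha\eta_n/(2A)$ and $c_n=c_{n-1}(1+Rd_n)$. We claim that

$$\tilde F_n\le F_n^{[c_n]}+D(\Lambda^n1)\lambda^{1-\theta}.$$

This holds for $n=0$. If it holds for $n-1$, integration gives $\tilde G_n\le G_n^{[c_{n-1}]}+D(\Lambda^n1)\lambda^{1-\theta}$. Also $D\Lambda^n1\le D\eta_n\ell_n^\theta\le d_n(c_{n-1}\ell_n)^\theta$. Lemma 5 proves the claim for $n$ and gives $\tilde L_n\le c_nL_n$. Finally, $c_n\le c_0e^{R\alpha/2}$. ∎

**Proof of Theorem 2.** By Lemma 3, $\ell_n$ is supermultiplicative. Fekete's lemma gives

$$\rho:=\lim n^{-1}\log\ell_n=\sup_n n^{-1}\log\ell_n.$$

We have $\rho>h$ by Lemma 3 and $\rho<\infty$ by (11). The upper bound on $L_H(x)$ follows from $\ell_H\le e^{\rho H}$ and Lemma 4.

For the lower bound, apply Lemma 6 to the terminal functions $F_t\le2B\ell_t^\theta\lambda^{1-\theta}$. This gives $\ell_{n+t}\le K_5\ell_n\ell_t$. Thus $K_5\ell_n$ is submultiplicative, and Fekete's lemma gives $K_5\ell_H\ge e^{\rho H}$. The statement about highest density regions is part of Lemma 3. ∎

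### A.3 The Horizon-Free Rule

**Proof of Theorem 3.** Let $T$ denote one step of (3) with $k=f$, and put $\mathcal TF=(TF)^{[e^{-\rho}]}$. By Theorem 2 and Lemma 4, the functions $\hat F_n=\mathcal T^nF_0=F_n^{[e^{-\rho n}]}$ satisfy

$$\min(\lambda,c)\le\hat F_n\le\min(\lambda,2B\lambda^{1-\theta})$$

for some $c\in(0,1]$. Their pointwise lower limit $F^{(0)}$ is concave and nondecreasing, and obeys the same bounds. Fatou's lemma and the inequality $\sup\liminf\le\liminf\sup$ give $\mathcal TF^{(0)}\le F^{(0)}$.

Hence $F^{(j)}=\mathcal T^jF^{(0)}$ decreases to a limit $F_*$. Since $F^{(0)}\ge F_0^{[c]}$, we have $F^{(j)}\ge\hat F_j^{[c]}\ge\min(\lambda,c^2)$. So $F_*$ is admissible.

For fixed $x$, the functions $G$ formed from $F^{(j)}$ decrease to the one formed from $F_*$, by dominated convergence. Dini's theorem makes the convergence locally uniform. These functions are all at most $2BE_1\kappa^{1-\theta}$, so for fixed $\lambda$ the suprema in (3) can be restricted to one compact interval. Therefore $\mathcal TF_*=F_*$.

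At a prefix of length $t$ with state $X_t$, set $F(w,\cdot)=F_*^{[e^{-\rho t}]}(X_t,\cdot)$. These functions satisfy (3) at every prefix, with no terminal time. The associated $L,a,b$ equal $e^{-\rho t}$ times functions $L_*,a_*,b_*$ of the state. We have $c^2\le a_*\le b_*$ and $L_*=\gamma a_*$. Also $b_*$ is bounded, since $\alpha b\le G(b)$ and $G(\kappa)=O(\kappa^{1-\theta})$ uniformly in the state.

Run Algorithm 1 indefinitely with these functions. If $\lambda_t$ is its multiplier at time $t$, then $u_t=\rho t+\log\lambda_t$ follows the stated rule. Let $\hat C_H$ be the set of live prefixes of length $H$. At length $H$ its miss indicator is at most $q$. Backward induction gives $m\le q\le\alpha$ at every live prefix, as in Theorem 1. Letting $H\to\infty$ proves the coverage statement.

Lemma 2 also gives

$$|\hat C_H|\,e^{-\rho H}\inf L_*\le\int_{\mathbb R^H}z(w)\,dw=L_*(X_0). \tag{14}$$

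The volume bound now follows from Theorem 2. ∎

**Proof of Theorem 4.** Nothing now depends on the state. Any admissible $F$ can be written as $\mathbb E\min(U,\lambda)$, where $\mathbb P(U>\lambda)=F'(\lambda)$. Let $\tilde U=Ue^{\xi-r}$, where $\xi$ is a copy of $\xi_1$ independent of $U$. The law of $\tilde U$ has no atoms.

Applying (3) to $F^{[e^{-r}]}$ gives $G(\lambda)=\mathbb E\min(\tilde U,\lambda)$. The maximizers $b$ are therefore the solutions of $\mathbb P(\tilde U\le b)=\gamma$, and $a=\mathbb E[\tilde U\mid\tilde U\le b]$. By Lemma 1, the resulting function is $\mathbb E\min(U',\lambda)$, where

$$U'=a\ \text{ on }\{\tilde U\le b\},\qquad U'=\tilde U\ \text{ otherwise}. \tag{15}$$

For $r>h$ and $\beta>0$, consider the Markov chain that adds $\xi-r$ at each step and resets to $0$ whenever the result is at most $\beta$. Its drift is negative, so it reaches $0$ almost surely from every point. Its return time from $0$ is $\tau$, which has finite mean by (7).

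A chain with such a state has a unique stationary law, namely the normalized occupation measure of one excursion (Meyn and Tweedie, 2009, Section 10.2). Here this law is

$$\nu=\frac1{\mathbb E\tau}\sum_{n\ge0}\mathbb P(\tau>n,\ S_n-rn\in\cdot).$$

If $\log U\sim\nu$, then

$$\mathbb P(\tilde U\le e^\beta)=\frac1{\mathbb E\tau},\qquad \mathbb E[\tilde U\mid\tilde U\le e^\beta]=\mathbb Ee^{S_\tau-r\tau}. \tag{16}$$

*Existence.* Take $r=\rho$ and $F=F_*$, rescaled so that $a_*=1$. Then $b_*>1$, because $\tilde U$ has no atoms. By (15), $\log U$ is stationary for the chain with $\beta=\log b_*$. Now (16) gives (4).

*Every solution has $r=\rho$.* Let $(r,\beta)$ solve (4). The variable $S_\tau-r\tau$ has no atoms and is at most $\beta$, so the second equation forces $\beta>0$. Take $\log U\sim\nu$ and $F=\mathbb E\min(U,\cdot)$. By (15) and (16), $TF=F^{[e^r]}$, with $a=1$ and maximizer $e^\beta$ in normalized units. Running $n$ steps from $F$ thus gives $\tilde L_n=\gamma e^{rn}$.

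Since $U\ge1$, we have $F\ge F_0$, so $\tilde L_n\ge L_n$. For small $\theta$, (7) gives

$$\mathbb P(U>\lambda)\le\lambda^{-\theta}\sum_{n\ge0}\mathbb Ee^{\theta(S_n-rn)},$$

and the sum is finite. Hence $F\le D\lambda^{1-\theta}$ for some $D$, and Lemma 6 gives $\tilde L_n=O(L_n)$. By Theorem 2, $r=\rho$.

The rule of Theorem 3 can therefore be built from this $F$. Because $\xi$ has no atoms, the integral in step 3 does not depend on $y^*$. Thus $y^*=-\infty$ and ties are included. As $L_*$ is constant, (14) bounds the volume by $e^{\rho H}$. ∎

### A.4 Estimated Densities

**Proof of Theorem 5.** Validity is Theorem 1. For the volume, note that $s^{-\theta}\le M^{\theta_0}s^{-\theta_0}$ on $(0,M]$. Integrating from $f$ to $k$ gives

$$\int(k^{1-\theta}-f^{1-\theta})\,dy\le\varepsilon':=\frac{M^{\theta_0}\varepsilon}{1-\theta_0}.$$

Put $d=(2B+1)(1+A)\ell_1^{-\theta}\varepsilon'$, and choose $\varepsilon_0$ so that $d\le\alpha/2$. Define

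$$c_n=(1+Rd)^n,\qquad D_0=0,\qquad D_n=\Lambda D_{n-1}+(2B+1)\varepsilon'(c_{n-1}\ell_{n-1})^\theta.$$

Unroll this recursion and use $\ell_{n-1-t}\le\ell_n/(\ell_1\ell_t)$. With $\eta_0=1$, we obtain

$$D_n\le(2B+1)\varepsilon'\ell_1^{-\theta}(c_{n-1}\ell_n)^\theta\sum_{t=0}^{n-1}\eta_t\le d(c_{n-1}\ell_n)^\theta. \tag{17}$$

Let $\tilde F,\tilde G$ be the functions computed from $k$. We claim that, at every prefix $w$ with state $x$ and $n$ remaining steps,

$$\tilde F(w,\lambda)\le F_n^{[c_n]}(x,\lambda)+D_n(x)\lambda^{1-\theta}.$$

This holds for $n=0$. Suppose it holds for $n-1$, and substitute it into the integral defining $\tilde G$. By (8) and (17), changing the argument of this bound from $\lambda f$ to $\lambda k$ increases it by at most

$$(2B+1)(c_{n-1}\ell_{n-1})^\theta\lambda^{1-\theta}(k^{1-\theta}-f^{1-\theta}).$$

Integration gives $\tilde G(w,\lambda)\le G_n^{[c_{n-1}]}(x,\lambda)+D_n(x)\lambda^{1-\theta}$. Lemma 5 applies by (17), and proves the claim for $n$. At $n=H$ it also gives

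$$|\hat C|=\tilde L(\emptyset)\le(1+Rd)^HL_H(X_0)\le e^{K\varepsilon H}L_H(X_0).\qquad∎$$
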